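\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textheight=630pt,textwidth=468pt,centering]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Pl}{\mathsf P}
\newcommand{\Ps}{\widetilde{\mathsf P}}
\newcommand{\LWE}{\mathrm{LWE}}

\begin{document}
\title{The computational limit of cosparse recovery\\ from Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal orthogonal to $\ell$ of the $p$ elements of a tight unit norm frame in $\RR^d$ can be recovered by analysis $\ell_1$-minimization from about $d-\frac2\pi(\ell/p)^2d$ Gaussian measurements. For a highly redundant frame in general position this is almost $d$, even when the signals lie on finitely many lines. We show that for Gaussian frames the obstacle is computational. Unless worst-case lattice problems have efficient quantum algorithms, no polynomial time decoder saves more than $d^{o(1)}(1+(\ell/p)^2d)$ measurements in the presence of inverse polynomial noise. Beyond that point none is more accurate than the least norm solution. We also give an efficient decoder that improves the known saving by a factor of order $\ln(p/\ell)$. Under a stronger hardness assumption this is optimal among decoders with exponentially small failure probability, also for constant redundancy.
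\end{abstract}

\section{Introduction}

The analysis sparsity model describes a signal by the elements of a frame to which it is orthogonal \cite{NDEG}. This description can be very restrictive. If the frame is in general position in $\RR^d$, the signals orthogonal to $d-1$ of its elements form a finite union of lines, and two generic measurements determine each of them. The known guarantees for efficient recovery are of a different size. Those of \cite{CENR,KR} scale with the number of non-zero frame coefficients, which exceeds $d$ once such a frame has $2d$ elements. Kabanava, Rauhut and Zhang \cite{KRZ}, building on \cite{FM}, obtained a bound that always stays below $d$, and it was refined in \cite{GKM}. However, their bound approaches $d$ as the redundancy grows.

This leaves the question whether some other efficient method can compress in the generic analysis model. Giryes, Plan and Vershynin \cite{GPV} showed that for Gaussian frames every decoder using $m$ measurements amplifies noise exponentially in $d/m$. This is no obstacle when $m$ is a small constant multiple of $d$. The guarantees for the greedy methods of \cite{GNEGD} assume a near-optimal projection onto the model. Exact projection is NP-hard for specially constructed operators \cite{TGP}, but this says nothing about random frames and random measurements. We answer the question in the negative, and show that the bound of \cite{KRZ} is close to the limit of all efficient methods.

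To be precise, let $\Omega\in\RR^{p\times d}$ have rows $\omega_j$. We call $x\in\RR^d$ \emph{$\ell$-cosparse} if at least $\ell$ entries of $\Omega x$ vanish. We observe
\[
y=Mx+w,\qquad \norm w_2\le\eta,
\]
where $M\in\RR^{m\times d}$ is a Gaussian matrix, that is, has independent standard normal entries. A \emph{decoder} $\Delta$ is an algorithm that computes an estimate of $x$ from $\Omega$, $M$ and $y$. It may be randomized, and it knows $\ell$ and the noise level. We write
\[
k=d-m,\qquad \alpha=\ell/p
\]
for the number of measurements saved and the fraction of vanishing coefficients. If the $\omega_j$ are unit vectors and $\norm\Omega^2\le B$, then by \cite[Theorem 6]{KRZ} analysis $\ell_1$-minimization recovers each fixed $\ell$-cosparse signal robustly and with high probability provided that, up to terms of lower order,
\begin{equation}\label{eq:KRZ}
k<\frac2\pi\,\frac{\ell^2}{pB}.
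\end{equation}
For a tight frame the right hand side is $\frac2\pi\alpha^2d$. Our model of a generic frame is the \emph{Gaussian frame}, for which $\Omega$ is a Gaussian matrix with $p\ge d$. It is almost surely in general position. Normalizing its rows leaves the cosparse signals unchanged and gives $B=(1+O(\sqrt{d/p}))\,p/d$ with high probability \cite{V}.

\subsection{Main Results}

Our main result, Theorem~\ref{th:main}, rests on the standard assumption that learning with errors is hard. This follows from the worst-case quantum hardness of approximating shortest lattice vectors within polynomial factors. Let $A$ be an arbitrarily large constant, let $p\le d^A$, and suppose that
\begin{equation}\label{eq:hard}
k\ge d^{1/A}\,(1+\alpha^2d).
\end{equation}
Then a Gaussian frame has $\ell$-cosparse unit vectors on which every polynomial time decoder makes an error of at least $(1-o(1))\sqrt{k/d}$, even if the noise in each measurement has size $d^{-A}$. This is the error of the least norm solution $M^+y$, which does not use $\Omega$ at all.

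Consider for example $\ell=d-1$ and $p=\kappa d$ with $\kappa=d^{0.01}$. For any fixed $\tau>0$, exhaustive search recovers the signal from $\tau d$ measurements with polynomial noise amplification, see Theorem~\ref{th:search}. An efficient decoder with such a guarantee needs
\[
m=\big(1-\kappa^{-2+o(1)}\big)\,d
\]
measurements, and by \eqref{eq:KRZ} analysis $\ell_1$-minimization attains this number.

We also determine the logarithmic factor. For every analysis operator with unit rows, and without any hardness assumption, Theorem~\ref{th:alg} gives a polynomial time decoder that succeeds if
\begin{equation}\label{eq:easy}
k\le c\,\frac{\ell^2}{pB}\,\ln\frac{ep}{\ell}.
\end{equation}
This covers difference operators as well as frames. Theorem~\ref{th:sharp} shows that for Gaussian frames the order $\alpha^2d\ln(e/\alpha)$ cannot be exceeded. It uses a stronger assumption, on learning with errors with sparse secrets. It concerns decoders whose failure probability is exponentially small, as it is in \cite{KRZ} and in Theorem~\ref{th:alg}, and its constant depends on the exponent of the running time. It applies to large constant redundancy $\kappa$, where for $\ell=d-1$ the required number of measurements is
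\[
m=\Big(1-\Theta\Big(\frac{\ln\kappa}{\kappa^2}\Big)\Big)\,d .
\]

The closest lower bounds we know concern regression. Diakonikolas et al.\ \cite{DGKLP} prove a statistical query bound for regression with a small fraction of noiseless responses, using discrete Gaussian contamination; see also \cite{CS}. Their problem corresponds to $\Omega=I$ and $\ell\ll d$, where even exhaustive search needs almost $d$ measurements. Reductions from lattice problems to sparse regression appear in \cite{GVV24}. We are not aware of an earlier computational lower bound for recovery with random redundant frames.

Our proof uses several known ideas. Gaussian vectors conditioned to lie on hidden parallel hyperplanes were related to lattice problems in \cite{BRST}. Lifting samples from the torus to Gaussian space is the method of \cite{GVV22}, and the distance between the hyperplanes is varied from sample to sample in \cite{DKMR}. Hiding a planted solution by a moment computation is familiar from \cite{ACO}.

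The difficulty specific to our problem is that a Gaussian frame has at most $d-1$ elements on any hyperplane through the origin, and cannot lie on a few parallel hyperplanes. We give each frame element its own random spacing. This smears out every hyperplane except the one through the origin, on which we leave exactly $\ell$ elements. We then show that the resulting frame is \emph{statistically} close to a Gaussian one, for every $\ell\le d-1$. Hence a decoder that works for most Gaussian frames has to work for it.

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $M^+$ for the pseudoinverse of $M$, $\Pi$ for the orthogonal projection onto $\ker M$, and $\Omega_\Lambda$ for the submatrix with rows in $\Lambda$. The standard Gaussian measure on $\RR$ is $\gamma$, the density of $N(0,\sigma^2)$ is $\varphi_\sigma$, and $\varphi=\varphi_1$. By Poisson summation, $\vartheta_\sigma(u)=\sum_{i\in\ZZ}\varphi_\sigma(u+i)$ satisfies
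\begin{equation}\label{eq:theta}
|\vartheta_\sigma(u)-1|\le e^{-\sigma^2}\qquad(\sigma\ge1).
\end{equation}
The \emph{discrete Gaussian of width $\sigma$} on $u+\ZZ$ has weights $\varphi_\sigma(\cdot)/\vartheta_\sigma(u)$. Inequalities between measures are meant setwise. As is customary, we describe algorithms with exact real numbers. Polynomially many bits suffice to make all sampling and rounding errors exponentially small.

\section{Limits of recovery from Gaussian measurements}

Throughout this section $1\le\ell<d\le p$, $1\le m<d$, and $d$ is large.

\subsection{Learning with errors}

In the problem $\LWE(n,R,\nu)$ there is an unknown $s\in\ZZ^n$ with $0<\norm s_2\le R$. One may request independent samples $(u,b)$, where $u$ is uniform on $(\RR/\ZZ)^n$ and
\[
b=\ip{u,s}+e \pmod 1,\qquad |e|\le\nu .
\]
The error $e$ may depend on $u$. An algorithm solves the problem if it finds $s$ with probability at least $1/2$, for all admissible $s$ and errors. We use two hypotheses.

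\begin{itemize}
\item[(H1)] For every $A$, no polynomial time algorithm solves $\LWE(n,n^2,n^{-A})$ for infinitely many $n$.
\item[(H2)] For every $A$ there is a constant $R$ such that no algorithm with running time $n^A$ solves $\LWE(n,R,n^{-A})$ for infinitely many $n$.
\end{itemize}

Hypothesis (H1) follows from the usual lattice assumption. Regev \cite{Regev} considers samples $(a,\ip{a,s}+e\bmod q)$, with $a$ uniform on $\ZZ_q^n$ and $e$ a rounded Gaussian, whose parameter we take to be $3\sqrt n$. He proves that, for a prime $q=n^{O(1)}$, an efficient algorithm for finding $s$ yields efficient quantum algorithms for GapSVP and SIVP on all $n$-dimensional lattices, with polynomial approximation factors. By \cite[Lemma 2]{ACPS} the entries of $s$ may be drawn from the error distribution. Then $s\ne0$, and the errors and the entries of $s$ are bounded by $n$, with overwhelming probability. Put $u=(a+a')/q$ with $a'$ uniform on $[0,1)^n$, and divide the label by $q$. This gives an instance of $\LWE(n,n^2,2n^2/q)$.

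Hypothesis (H2) is stronger, and we do not claim that it follows from a worst-case assumption. Exhaustive search takes time $n^{O(R^2)}$, and (H2) says that the exponent cannot be made independent of $R$. It is the analogue of the common conjecture on learning sparse parities with noise. Only Theorem~\ref{th:sharp} uses it.

\subsection{Planting a cosparse vector in a Gaussian frame}

Assume that $\alpha$ is below a small absolute constant, and put $L=\ln 2/(2\sqrt{2\pi}\,\alpha)$. Define measures on $\RR$ by
\[
D_\xi=\sum_{i\in\ZZ}\varphi_\xi(i)\,\delta_{i/\xi},\qquad
D=\frac1L\int_L^{2L}D_\xi\,d\xi,\qquad
F=\frac12D+c_0\gamma ,
\]
where $c_0$ makes $F$ a probability measure. By \eqref{eq:theta}, $|c_0-\frac12|\le e^{-L^2}$. The choice of $L$ gives $D(\{0\})=2\alpha$. The substitution $t=i/\xi$ shows that the rest of $D$ has, with respect to $\gamma$, the density
\[
f(t)=\frac{\#\big(\ZZ\cap[L|t|,2L|t|]\big)}{L|t|},\qquad\text{and}\qquad
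|f(t)-1|\le\min\Big\{1,\frac1{L|t|}\Big\}.
\]
Thus $F=\alpha\delta_0+(1-\alpha)F_1$, where $F_1$ is a probability measure with $\gamma$-density $f_1=(c_0+f/2)/(1-\alpha)$, and
\begin{equation}\label{eq:f1}
0\le f_1\le2,\qquad \int f_1^2\,d\gamma=1+\int(f_1-1)^2\,d\gamma\le1+C\alpha .
\end{equation}

For a unit vector $x$ and a measure $\mu$ on $\RR$, let $N_x(\mu)$ be the product of $\mu$ in the direction $x$ and the standard Gaussian measure on $x^\perp$. Fix $\beta\in(0,1)$. The \emph{planted model} $\Pl$ is the following experiment. Draw independently a uniform $x\in S^{d-1}$ and a uniform $\ell$-element set $\Lambda\subset\{1,\dots,p\}$. Draw independent vectors $\omega_j^0$, with law $N_x(\delta_0)$ for $j\in\Lambda$ and $N_x(F_1)$ otherwise. The rows of $\Omega$ are
\begin{equation}\label{eq:smooth}
\omega_j=\sqrt{1-\beta^2}\,\omega_j^0+\beta g_j ,
\end{equation}
with independent standard Gaussian vectors $g_j$. The matrix $M$ is Gaussian and independent of all this.

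\begin{lemma}\label{lem:moment}
Let $Z$ be the density of the law of $\Omega$ under $\Pl$ with respect to the law of a Gaussian frame. If $\alpha\le c$, then under the Gaussian law
\[
\EE Z^2\le(1+C\alpha)\exp\big(Cp\,e^{-c/\alpha^2}\big)+C2^{-d}\ln(e/\beta).
\]
\end{lemma}

\begin{proof}
For $|t|<1$ put $\varsigma=\sqrt{1-t^2}$, let $K_t(u,v)=\varphi_\varsigma(v-tu)/\varphi(v)$ be the Mehler kernel, and write
\[
[\mu,\mu']=\iint K_t(u,v)\,\mu(du)\,\mu'(dv).
\]
This form is symmetric. If $\omega_j^0$ has law $N_x(\mu)$, then $\omega_j$ has the density $\int K_r(u,\ip{\omega,x})\,\mu(du)$ with respect to the Gaussian measure, where $r=\sqrt{1-\beta^2}$. By the semigroup property of the kernel, the Gaussian expectation of the product of the densities for $(x,\mu)$ and $(x',\mu')$ is $[\mu,\mu']$ at $t=r^2\ip{x,x'}$. Take independent copies $(x,\Lambda)$, $(x',\Lambda')$ and put $I=\#(\Lambda\cap\Lambda')$. Then $\EE Z^2=\EE X$, where
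\[
X=[\delta_0,\delta_0]^{I}\,[\delta_0,F_1]^{2(\ell-I)}\,[F_1,F_1]^{p-2\ell+I}.
\]
The variable $I$ is independent of $t$. Since $\EE\binom Ij\le\binom\ell j\alpha^j$,
\begin{equation}\label{eq:hyper}
\EE\,v^I\le e^{\alpha\ell(v-1)}\qquad(v\ge1).
\end{equation}
We split the expectation according to the size of $\varsigma$.

\emph{Small $\varsigma$.} We have $[\delta_0,\delta_0]=1/\varsigma$. By \eqref{eq:f1} and the Cauchy--Schwarz inequality, $[\delta_0,F_1]\le2$ and $[F_1,F_1]\le1+C\alpha$. As $\alpha p=\ell<d$, it follows that $X\le C_1^d\varsigma^{-I}$ with an absolute constant $C_1\ge1$. Set $\varsigma_0=1/(4eC_1)$.

The variable $1-\ip{x,x'}^2$ has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. Hence $\PP(\varsigma\le v)\le v^{d-1}$. Together with $\varsigma\ge\beta$ this gives $\EE\varsigma^{-(d-1)}\le1+d\ln(1/\beta)$. Since $I\le d-1$, on $\{\varsigma<\varsigma_0\}$ we have $\varsigma^{-I}\le\varsigma_0^{d-1-I}\varsigma^{-(d-1)}$. For $\alpha\le\varsigma_0$, \eqref{eq:hyper} gives $\EE\varsigma_0^{-I}\le e^d$. Therefore
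\[
\EE X\mathbf 1_{\{\varsigma<\varsigma_0\}}\le(eC_1)^d\varsigma_0^{d-1}\big(1+d\ln(1/\beta)\big)\le C2^{-d}\ln(e/\beta).
\]

\emph{Large $\varsigma$.} Let $\varsigma\ge\varsigma_0$ and $\epsilon_0=e^{-\varsigma_0^2L^2}=e^{-c/\alpha^2}$. For a probability measure $\mu$ we have $[\mu,D_\xi]=\int\vartheta_{\varsigma\xi}(-t\xi u)\,\mu(du)$ and $[\mu,\gamma]=1$. So $[\mu,F]=1+O(\epsilon_0)$ by \eqref{eq:theta}. Put $a=1/\varsigma-1$. Expanding $F_1=(F-\alpha\delta_0)/(1-\alpha)$ gives
\[
[\delta_0,\delta_0]=1+a,\quad
[\delta_0,F_1]=1-\frac{\alpha a}{1-\alpha}+O(\epsilon_0),\quad
[F_1,F_1]=1+\frac{\alpha^2a}{(1-\alpha)^2}+O(\epsilon_0).
\]
These numbers are non-negative. Applying $1+v\le e^v$ to each, and using $p\alpha^2=\alpha\ell$, we obtain
\[
X\le\exp\big(b(I-\alpha\ell)+Cp\epsilon_0\big),\qquad b=\frac a{(1-\alpha)^2}\le\frac{2t^2}{\varsigma_0}.
\]
By \eqref{eq:hyper}, the average of $e^{b(I-\alpha\ell)}$ over $I$ is at most
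\[
\exp\big(\alpha\ell(e^b-1-b)\big)\le\exp\big(C\alpha d\ip{x,x'}^2\big).
\]
The even moments of $\sqrt d\ip{x,x'}$ are at most those of a standard normal variable. Hence the last expression has mean at most $(1-2C\alpha)^{-1/2}$, and the lemma follows.
\end{proof}

Because of \eqref{eq:smooth}, the vector $x$ is only approximately cosparse. Let $x_0$ be a unit vector in $\ker\Omega_\Lambda$ nearest to $x$. It is exactly $\ell$-cosparse and depends only on $(x,\Lambda,\Omega)$.

\begin{lemma}\label{lem:exact}
Suppose that, given $(x,\Lambda)$ and possibly further variables, the rows of $\Omega$ are independent and the law of each is at most twice its law under $\Pl$. Then $\norm{x-x_0}_2\le d^4\beta$ with probability at least $1-4/d$.
\end{lemma}

\begin{proof}
We have $\EE\norm{\Omega_\Lambda x}_2^2\le2\ell\beta^2$, so $\norm{\Omega_\Lambda x}_2\le d\beta$ with probability at least $1-2/d$. For $j\in\Lambda$ let $h_j$ be the distance from $\omega_j$ to the span of the other rows in $\Lambda$. Since $\ell\le d-1$, some unit vector is orthogonal to these other rows and to $x$. Under $\Pl$ the component of $\omega_j$ along it is standard normal. Hence $\PP(h_j\le d^{-2})\le2d^{-2}$. With probability at least $1-2/d$ we thus have $\norm{\Omega_\Lambda^+}_F^2=\sum_jh_j^{-2}\le d^5$. On both events, $\norm{x-x_0}_2\le2\norm{\Omega_\Lambda^+\Omega_\Lambda x}_2\le2d^{7/2}\beta\le d^4\beta$.
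\end{proof}

\subsection{Simulation of the planted model}

We now produce the data of the planted model without knowing $x$. Fix $s\in\ZZ^n$ with $0<\norm s_2\le R$, and let $k\ge3n$. Draw $M$, then a uniform subspace $V\subset\ker M$ of dimension $k_0=\lfloor k/2\rfloor$, and then a uniform linear isometry $Q:\RR^n\to V$. Let $z$ be the projection onto $V^\perp$ of an independent uniform unit vector. Put
\begin{equation}\label{eq:x}
\rho=\sqrt{1-\norm z_2^2},\qquad x=z+\rho\,Qs/\norm s_2 .
\end{equation}
Then $x$ is uniform on the sphere and independent of $(M,V)$. So we may generate $(x,M)$ in this way under $\Pl$, with $(\Lambda,\Omega)$ depending only on $x$ as before. The measurements $Mx=Mz$ can be computed without $s$. Since $\rho^2$ has mean $k_0/d$ and variance at most $2k_0/d^2$, the event
\[
G=\big\{k/(6d)\le\rho^2\le3/4\big\}
\]
has probability at least $1-24/k$.

We have $Q^Tx=\rho s/\norm s_2$. Therefore, if a vector $\hat x$ satisfies
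\begin{equation}\label{eq:round}
\norm{Q^T\hat x-aQ^Tx}_2<\frac{a\rho}{4R}\qquad\text{for some }a>0,
\end{equation}
then $s$ is obtained by rounding the entries of $\norm s_2\,Q^T\hat x/\norm{Q^T\hat x}_2$.

\begin{lemma}\label{lem:sim}
Let $R\ge1$, $0<\theta\le1/2$ and
\begin{equation}\label{eq:k}
k\ge\max\big\{3n,\;CR^2\alpha^2d\ln(R/\theta)\big\}.
\end{equation}
For each $s$ there is a law $\Ps$ of $(x,M,V,Q,\Lambda,\Omega)$ with the following properties.
\begin{itemize}
\item[(a)] The variables $(x,M,V,Q,\Lambda)$ have the same law as under $\Pl$. Given them, the rows of $\Omega$ are independent, and the law of each is at most $1+\theta$ times its law under $\Pl$. In particular, $\Ps\le e^{p\theta}\Pl$.
\item[(b)] Suppose that, for every $s$, an algorithm maps $(\Omega,M,Mx,Q,\norm s_2)$ to $s$ with $\Ps$-probability at least $24/k+p^{-1/2}$. Then $\LWE(n,R,\beta p^{-4})$ can be solved with $p^C$ calls to this algorithm and $p^C$ further operations.
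\end{itemize}
\end{lemma}

\begin{proof}
Put $\epsilon=\theta/(C_2R^2)$ with a large absolute constant $C_2$. Draw $M,V,Q,z$ as above and condition on them. Outside $G$ the simulation stops, and there we define $\Ps=\Pl$. On $G$, condition \eqref{eq:k} ensures that for all $\xi\in[L,2L]$ the numbers
\[
\sigma=\rho\xi/\norm s_2,\qquad \sigma'=\norm z_2\,\xi,
\]
and $L$ itself, are at least $\sqrt{\ln(1/\epsilon)}$. So $\vartheta_\sigma$ and $\vartheta_{\sigma'}$ are within $\epsilon$ of $1$. In the first three steps we assume that $\norm s_2$ is known and that the errors $e$ vanish.

\emph{Step 1: lifting one coordinate.} Given $u_i\in\RR/\ZZ$, draw $a_i$ from $N(0,\sigma^2)$. With probability $1-(1-\epsilon)/\vartheta_\sigma(a_i)$ keep it, and call this a miss. Otherwise replace it by a discrete Gaussian of width $\sigma$ on $u_i+\ZZ$, and call this a hit. Since $\int\varphi_\sigma/\vartheta_\sigma=1$, a hit has probability $1-\epsilon$, whatever $u_i$ is.

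For uniform $u_i$, hits contribute the density $(1-\epsilon)\varphi_\sigma/\vartheta_\sigma$ to the output, and misses contribute the remainder of $\varphi_\sigma$. Thus $a_i$ is exactly $N(0,\sigma^2)$, and given $a_i$ a miss has probability at most $2\epsilon$. After a hit, $a_i\equiv u_i\pmod1$. After a miss, $u_i$ is uniform and independent of $a_i$.

\emph{Step 2: one row.} Take a sample $(u,b)$ and draw $\xi$ uniformly from $[L,2L]$. Lift all coordinates of $u$ to obtain $a\in\RR^n$. Draw a discrete Gaussian $\zeta$ of width $\sigma'$ on $-b+\ZZ$, and set
\[
\omega'=\frac{Qa}\sigma+\frac{\zeta}{\sigma'}\,\frac z{\norm z_2}+g^\perp ,
\]
where $g^\perp$ is standard Gaussian on the orthogonal complement of $z$ and the range of $Q$. By \eqref{eq:x},
\[
\xi\ip{\omega',x}=\ip{a,s}+\zeta .
\]
If $(a,\zeta)$ had the density $\varphi_{\sigma'}(\zeta)\prod_i\varphi_\sigma(a_i)$, then $\omega'$ would be standard Gaussian and $\ip{a,s}+\zeta$ would have the density $\varphi_\xi$. Consequently the measure
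\begin{equation}\label{eq:comb}
\varphi_{\sigma'}(\zeta)\prod_i\varphi_\sigma(a_i)\;da\times\big(\text{counting measure on }\zeta\in-\ip{a,s}+\ZZ\big)
\end{equation}
induces the measure $N_x(D_\xi)$ for $\omega'$.

The support of $s$ has at most $R^2$ elements. Put $\epsilon'=4R^2\epsilon$. If all coordinates in the support are hits, then $b\equiv\ip{a,s}\pmod1$. By Step 1, the law of $(a,\zeta)$ restricted to this event lies between $1-\epsilon'$ and $1+\epsilon'$ times \eqref{eq:comb}. If one of them is a miss, then $b$ is uniform and independent of $a$, so $\zeta$ has the density $\varphi_{\sigma'}/\vartheta_{\sigma'}$. This event contributes at most $\epsilon'N_x(\gamma)$ to the law of $\omega'$. Averaging over $\xi$, we find
\begin{equation}\label{eq:law}
(1-\epsilon')N_x(D)\le\operatorname{law}(\omega')\le(1+\epsilon')N_x(D)+\epsilon'N_x(\gamma).
\end{equation}

\emph{Step 3: the frame.} Let $\lambda=\alpha/\PP(\ip{\omega',x}=0)$. By \eqref{eq:law}, $|\lambda-\frac12|\le\epsilon'$. Independently for $j=1,\dots,p$, let $\omega_j^0$ be a fresh copy of $\omega'$ with probability $\lambda$, and a standard Gaussian vector otherwise. If $C_2$ is large enough, then
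\[
\operatorname{law}(\omega_j^0)\le(1+C\epsilon')N_x(F)\le(1+\theta)N_x(F).
\]
Both $\operatorname{law}(\omega_j^0)$ and $N_x(F)$ give mass exactly $\alpha$ to $x^\perp$. Hence the same inequality holds after conditioning on $x^\perp$ or on its complement. It is also preserved by \eqref{eq:smooth}, which we use to define $\Omega$.

Let $\Lambda=\{j:\ip{\omega_j^0,x}=0\}$. It contains each index independently with probability $\alpha$, whatever $M,V,Q,z$ are. The event $\#\Lambda=\ell$ has probability at least $1/(p+1)$, because $\ell$ is the mode of the binomial distribution. Define $\Ps$ on $G$ by conditioning on this event. This proves (a).

\emph{Step 4: the algorithm.} Under the assumption of (b), one run of Steps 1--3 followed by the given algorithm returns $s$ with probability at least $p^{-1/2}/(p+1)$. So one of $p^2$ independent runs returns $s$ with probability $1-o(1)$.

In each run we try all integers up to $R^2$ for $\norm s_2^2$, and all multiples of $p^{-4}$ in $[0,1]$ for $\lambda$. Note that $R\le p$ by \eqref{eq:k}. For the best choice, the error in $\lambda$ changes the law of a run by at most $p^{-3}$ in total variation.

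Now allow errors $|e|\le\beta p^{-4}$. Write $\zeta=i-b$ with $i\in\ZZ$. Since $\sigma'\ge1$, the derivatives in $b$ of the weights of $i$ have absolute sum at most $C$. So shifting $b$ by $e$ changes the law of $i$ by at most $C|e|$. For equal $i$ it moves $\omega'$ by at most $|e|$. After \eqref{eq:smooth}, the law of a row therefore changes by at most $C|e|/\beta\le Cp^{-4}$. The total change over all runs is $O(1/p)$.

We obtain a list of at most $p^C$ integer vectors that contains $s$ with probability $1-o(1)$. For $s'\ne s$ the variable $\ip{u,s-s'}$ is uniform modulo $1$, so $s'$ is consistent with a fresh sample with probability at most $4p^{-4}$. Hence $p$ further samples single out $s$ with probability $1-o(1)$.
\end{proof}

\subsection{Number of Gaussian measurements}

\begin{theorem}\label{th:main}
Assume (H1) and fix $A\ge1$. Let $p,\ell,m$ depend on $d$, with $1\le\ell<d\le p\le d^A$, $m\ge1$ and
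\[
d-m\ge d^{1/A}\Big(1+\frac{\ell^2}{p^2}\,d\Big).
\]
There is a joint distribution of a Gaussian frame $\Omega\in\RR^{p\times d}$ and an $\ell$-cosparse unit vector $x_*$ with the following property. Let the Gaussian matrix $M$, the standard Gaussian vector $g\in\RR^m$ and the pair $(\Omega,x_*)$ be independent, and let $y=Mx_*+d^{-A}g$. Then for every polynomial time decoder $\Delta$ and every $\tau>0$,
\[
\PP\Big(\norm{\Delta(\Omega,M,y)-x_*}_2\le(1-\tau)\sqrt{1-m/d}\Big)\longrightarrow0\qquad(d\to\infty).
\]
\end{theorem}

\begin{proof}
Set $\beta=d^{-A-6}$. Given a Gaussian frame $\Omega$, draw $x_*$ from the conditional law of $x_0$ given $\Omega$ under $\Pl$. The assumption implies $\alpha^2\le d^{-1/A}$, so Lemma~\ref{lem:moment} gives $\EE Z^2\to1$. Hence the law of $(\Omega,x_*)$ is within $o(1)$, in total variation, of the law of $(\Omega,x_0)$ under $\Pl$.

By Lemma~\ref{lem:exact}, with probability $1-o(1)$ we have $\norm{x-x_0}_2\le d^{-A-2}$ and $\norm{M(x-x_0)}_2\le d^{-A-1}$. So replacing $Mx_0+d^{-A}g$ by $Mx+d^{-A}g$ costs only $o(1)$ in total variation. Moreover, $\norm{\Pi x}_2^2\,d/k\to1$ in probability. Thus, if the claim fails for some $\tau\in(0,1)$, then for $\hat x=\Delta(\Omega,M,Mx+d^{-A}g)$ the event
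\[
E=\big\{\norm{\hat x-x}_2\le(1-\tau/2)\norm{\Pi x}_2\big\}
\]
has $\Pl$-probability bounded away from zero for infinitely many $d$.

Let $n=\lfloor d^{1/(6A)}\rfloor$, $R=n^2$ and $\theta=p^{-2}$. Then \eqref{eq:k} holds for large $d$. Fix any admissible $s$, and write $\Pi\hat x=a\,\Pi x+r$ with $r\perp\Pi x$. On $E$ we have $a\ge\tau/2$ and $\norm r_2\le\norm{\Pi x}_2$. Since the range of $Q$ lies in $\ker M$,
\[
Q^T\hat x-aQ^Tx=Q^Tr .
\]
Under $\Pl$, the conditional law of $Q$ given $(x,M,\hat x)$ is invariant under the rotations of $\ker M$ that fix $\Pi x$. Therefore
\[
\EE\norm{Q^Tr}_2^2\mathbf 1_E\le\frac n{k-1}\,\EE\norm{\Pi x}_2^2\le\frac{2n}d .
\]
By Markov's inequality, the probability that $E\cap G$ occurs and \eqref{eq:round} fails is $O(nR^2/(\tau^2k))=o(1)$.

So the decoder, followed by rounding, finds $s$ with $\Pl$-probability bounded away from zero. The same holds under $\Ps$, which by Lemma~\ref{lem:sim}(a) is within $e^{1/p}-1$ of $\Pl$ in total variation. Lemma~\ref{lem:sim}(b) now solves $\LWE(n,n^2,n^{-A'})$ in polynomial time for some constant $A'$ and infinitely many $n$. Given $n$, the solver can try all of the polynomially many values of $(d,p,\ell,m)$. This contradicts (H1).
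\end{proof}

In particular, for a given decoder, all but an $o(1)$ fraction of the frames have a fixed cosparse signal on which it fails with probability $1-o(1)$. So even nonuniform guarantees of the form $\norm{\hat x-x}_2\le d^{O(1)}\eta$ are excluded.

Condition \eqref{eq:hard} forces $\alpha$ to decay like a power of $d$. To reach constant $\alpha$, we use that Lemma~\ref{lem:sim}(a) remains informative when $p\theta$ is large. Call a decoder \emph{$\eps$-reliable at noise level $\eta$} if a Gaussian frame has the following property with probability at least $1-\eps$. For each $\ell$-cosparse unit vector $x$, with probability at least $1-\eps$ over $M$ and the randomness of the decoder,
\begin{equation}\label{eq:reliable}
\norm{\Delta(\Omega,M,Mx+w)-x}_2\le\alpha\qquad\text{for all }\norm w_2\le\eta .
\end{equation}

\begin{theorem}\label{th:sharp}
Assume (H2). For every $A\ge1$ there is $C_A$ such that the following holds for every decoder with running time at most $d^A$ and all sufficiently large $d$. If $1\le\ell<d\le p\le d^A$ and
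\[
d-m\ge C_A\,\alpha^2d\ln(e/\alpha)+d^{1/A},
\]
then the decoder is not $\eps$-reliable at noise level $d^{-A}$ for $\eps=\frac1{100}\exp(-\alpha^Ad)$.
\end{theorem}

\begin{proof}
Let $\beta=d^{-A-6}$, $n=\lfloor d^{1/A}/3\rfloor$ and $\theta=\alpha^{A+1}/10$. Then $p\theta\le\alpha^Ad/10$. The solver of Lemma~\ref{lem:sim}(b), built from the decoder, runs in time $n^{A'}$ and tolerates errors $n^{-A'}$, where $A'$ depends only on $A$. Let $R$ be the constant that (H2) provides for $A'$.

Choose $C_A$ so large that \eqref{eq:k} holds and $\rho>8R\alpha$ on $G$. Since $k\le d$, a large $C_A$ also forces $\alpha$ to be so small that Lemma~\ref{lem:moment} gives $\EE Z^2\le2e^{p\theta}$.

Suppose that the decoder is reliable for infinitely many $d$. Let $E$ be the event that \eqref{eq:reliable} fails for the signal $x_0$. Under $\Pl$ the matrix $M$ is independent of $(\Omega,x_0)$. Applying the Cauchy--Schwarz inequality to the set of exceptional frames, we get $\Pl(E)\le(\eps\,\EE Z^2)^{1/2}+\eps$. Hence
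\[
\Ps(E)\le e^{p\theta}\big((2\eps e^{p\theta})^{1/2}+\eps\big)\le\frac15 .
\]
Lemma~\ref{lem:exact} applies directly to $\Ps$. So with $\Ps$-probability $1-o(1)$ we have $\norm{x-x_0}_2\le\alpha$ and $Mx=Mx_0+w$ with $\norm w_2\le d^{-A}$. Thus, with probability at least $4/5-o(1)$, the event $G$ occurs and $\hat x=\Delta(\Omega,M,Mx)$ satisfies
\[
\norm{\hat x-x}_2\le2\alpha<\frac{\rho}{4R}.
\]
This gives \eqref{eq:round} with $a=1$, and Lemma~\ref{lem:sim}(b) contradicts (H2).
\end{proof}

\section{Explicit choice of the decoder}

The results of this section are unconditional. We start with an efficient decoder that attains \eqref{eq:easy}. For $\Omega=I$ it is known that nonconvex shrinkage improves on $\ell_1$-minimization \cite{DJM}. Our decoder is an iteration in the same spirit, analyzed for arbitrary $\Omega$ with the following standard consequence of the Maurey--Pisier argument \cite{Pisier}.

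\begin{lemma}\label{lem:chain}
Let $\Phi\in C^1(\RR^d)$, let $W\in\RR^{d\times k}$ be a Gaussian matrix, let $g\in\RR^d$ be standard Gaussian and let $q\ge2k$. Suppose that $K=\sqrt q\,(\EE\norm{\nabla\Phi(g)}_2^q)^{1/q}$ is finite. Then with probability at least $1-e^{-q}$,
\[
\sup_{h\in S^{k-1}}|\Phi(Wh)-\EE\Phi(g)|\le CK .
\]
\end{lemma}

\begin{proof}
Along a great circle $h(t)$ of unit speed, the derivative of $\Phi(Wh)$ is $\ip{\nabla\Phi(Wh),Wh'}$, and $Wh$, $Wh'$ are independent standard Gaussian vectors. Hence
\[
\norm{\Phi(Wh_1)-\Phi(Wh_2)}_{L^q}\le CK\norm{h_1-h_2}_2 .
\]
The same argument for two independent Gaussian vectors gives $\norm{\Phi(g)-\EE\Phi(g)}_{L^q}\le CK$. The sphere has $2^{-i}$-nets of cardinality at most $(3\cdot2^i)^k$. Chaining along them bounds the $L^q$-norm of the supremum by $CK\sum_{i\ge0}2^{-i}(3\cdot2^i)^{k/q}\le CK$. Markov's inequality completes the proof.
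\end{proof}

\begin{theorem}\label{th:alg}
There are absolute constants $c_*,C>0$ with the following property. Let $\Omega\in\RR^{p\times d}$ have unit rows and $\norm\Omega^2\le B$. Let $1\le\ell\le p$, $0<\eta\le1$, and put
\[
k_*=c_*\frac{\ell^2}{pB}\ln\frac{ep}\ell,\qquad N=(p+d)^C\ln(e/\eta).
\]
If $m\ge d-k_*$, there is a decoder using at most $N$ operations such that, for each $\ell$-cosparse $x$ with $\norm x_2\le1$, with probability at least $1-Ne^{-k_*}$,
\[
\norm{\Delta(\Omega,M,Mx+w)-x}_2\le(p+d)^C\eta\qquad\text{for all }\norm w_2\le\eta .
\]
\end{theorem}

\begin{proof}
We may assume $k_*\ge1$ and, after discarding measurements, $k=\lfloor k_*\rfloor$. Since $B\ge p/d$, we have $k_*\le c_*d\le d/32$.

The decoder draws a uniform orthonormal basis $O\in\RR^{d\times k}$ of $\ker M$ and an independent Gaussian matrix $W_0\in\RR^{d\times k}$. Then $W=O(W_0^TW_0)^{1/2}$ is a Gaussian matrix with range $\ker M$. Its singular values lie in $[\sqrt d/2,2\sqrt d]$ with probability at least $1-2e^{-d/32}$ \cite{V}. The distance of a row of $M$ to the span of the other rows is at most $t$ with probability at most $t^{k+1}$. Taking $t=1/(ed)$ shows that $\norm{M^+}\le ed^{3/2}$ with probability at least $1-e^{-k_*}$.

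\emph{The nonlinearity.} Put $\xi^2=\frac14\ln(e/\alpha)$, $J=e^{\xi^2}$ and
\[
\psi(t)=\arctan t+\int_0^\xi\chi(u)\,\frac{\sin ut}u\,du,\qquad \chi(u)=\Big(1-\frac u\xi\Big)e^{u^2/2}.
\]
Split off the bounded integral $\int_0^\xi u^{-1}\sin(ut)\,du$ and integrate the remainder by parts. Treat $\int_0^\xi\chi(u)\cos(ut)\,du$ by parts as well. This gives
\begin{equation}\label{eq:psi}
|\psi(t)|\le C+\frac{CJ}{1+|t|},\qquad|\psi'(t)|\le\frac{CJ}{1+|t|}.
\end{equation}
For a standard normal $g_1$, Jensen's inequality gives
\[
\EE\psi'(t+g_1)\ge\frac1{2+t^2}+\int_0^\xi\Big(1-\frac u\xi\Big)\cos(ut)\,du .
\]
The integral is a Fej\'er kernel. It is non-negative and equals $\xi/2$ at $t=0$.

\emph{One scale.} Fix $r>0$, and put $t=\Omega x/r$ and $S=\sum_j(1+|t_j|)^{-2}\ge\ell$. Let $\Phi(v)=\ip{\psi(t+\Omega v),\Omega v}$, where $\psi$ acts entrywise. Gaussian integration by parts gives
\[
\EE\Phi(g)=\sum_j\EE\psi'(t_j+g_1)\ge\frac{S+\xi\ell}2 .
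\]
By \eqref{eq:psi} and the inequality $1+|t_j|\le(1+|t_j+u|)(1+|u|)$,
\[
|\psi(t_j+u)+u\psi'(t_j+u)|\le C+CJ\,b_j(u),\qquad
b_j(u)=\min\Big\{1+|u|,\frac{(1+|u|)^2}{1+|t_j|}\Big\}.
\]
Each $b_j$ is $2$-Lipschitz. So $v\mapsto(\sum_jb_j(\ip{\omega_j,v})^2)^{1/2}$ is $2\sqrt B$-Lipschitz, and its Gaussian mean is at most $C\sqrt S$. By Gaussian concentration, the constant of Lemma~\ref{lem:chain} satisfies
\[
K\le C\big(\sqrt{Bqp}+J\sqrt{BqS}+JBq\big).
\]
Take $q=2k_*$. Then $Bqp=8c_*\xi^2\ell^2$ and $J^2Bq=8c_*\xi^2J^2\alpha\ell\le Cc_*S$. Hence $K\le C\sqrt{c_*}\,(S+\xi\ell)$. For small $c_*$, with probability at least $1-e^{-2k_*}$,
\begin{equation}\label{eq:sphere}
\Phi(Wh)\ge\frac14\qquad\text{for all }h\in S^{k-1}.
\end{equation}

\emph{The iteration.} Let $\Gamma(h)=W^T\Omega^T\psi(t+\Omega Wh)$, so that $\ip{\Gamma(h),h}=\Phi(Wh)$. By \eqref{eq:psi} there is $T=(p+d)^{C}$, independent of $r$, that bounds the norm and the Lipschitz constant of $\Gamma$. We may also assume that replacing $t$ by $t+\Omega M^+w/r$ changes $\Gamma$ by at most $T\eta/r$. Put $\lambda=1/(400T^2)$ and $r_i=2(1-\lambda/10)^i$. The decoder computes
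\[
x^{(0)}=M^+y,\qquad x^{(i+1)}=x^{(i)}-\lambda r_i\,WW^T\Omega^T\psi\big(\Omega x^{(i)}/r_i\big),
\]
and returns $x^{(i)}$ for the first $i$ with $r_i<100T\eta$. By a union bound we may assume \eqref{eq:sphere} for all the scales $r=r_i$ that are used.

We claim that $x^{(i)}=x+M^+w+r_iWh_i$ with $\norm{h_i}_2\le1$. This holds for $i=0$, since $\norm{\Pi x}_2\le1$. Further,
\[
(1-\lambda/10)\,h_{i+1}=h_i-\lambda\widetilde\Gamma,\qquad\text{where}\quad\norm{\widetilde\Gamma-\Gamma(h_i)}_2\le1/100 .
\]
If $\norm{h_i}_2\ge1-1/(100T)$, then \eqref{eq:sphere} gives $\ip{\widetilde\Gamma,h_i}\ge1/5$, and so
\[
\norm{h_i-\lambda\widetilde\Gamma}_2^2\le1-2\lambda/5+4T^2\lambda^2\le(1-\lambda/10)^2 .
\]
Otherwise $\norm{h_i-\lambda\widetilde\Gamma}_2\le1-1/(100T)+2T\lambda\le1-\lambda/10$. This proves the claim. The final error is at most $(200T\sqrt d+ed^{3/2})\eta$. These inequalities leave enough room to evaluate $\psi$ only to accuracy $(p+d)^{-C}$, which takes polynomial time.
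\end{proof}

A normalized Gaussian frame satisfies $\norm\Omega^2\le Cp/d$ with probability at least $1-2e^{-p}$ \cite{V}. Suppose that $p$ is polynomial in $d$, that $\alpha\le1/2$, and that $\alpha^2d$ is at least a fixed positive power of $d$. Then for large $A$ this decoder meets the requirements on time, noise and reliability in Theorem~\ref{th:sharp}, and it saves $c\,\alpha^2d\ln(e/\alpha)$ measurements. So the two theorems match up to the constant.

Finally, a standard union bound shows that the obstacle in Theorems~\ref{th:main} and~\ref{th:sharp} disappears when running time is ignored.

\begin{theorem}\label{th:search}
Let $\ell<d\le p$, and suppose that any $d$ rows of $\Omega$ are linearly independent. Let $x$ be $\ell$-cosparse and $m\ge d-\ell+j$ for an integer $j\ge1$. With probability at least $1-e^{-d}$, every $\ell$-cosparse $\hat x$ with $\norm{M\hat x-y}_2\le\eta$ satisfies
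\[
\norm{\hat x-x}_2\le2\sqrt d\,(e^3p/d)^{d/j}\,\eta .
\]
\end{theorem}

\begin{proof}
The difference $\hat x-x$ lies in one of the subspaces $\ker\Omega_\Lambda+\RR x$ with $\#\Lambda=\ell$. There are at most $(ep/d)^d$ of them, each of dimension at most $d-\ell+1$. In an orthonormal basis, the restriction of $M$ to such a subspace is a Gaussian matrix. The distance of one of its columns to the span of the others is at most $t$ with probability at most $t^j$. For $t=(e^3p/d)^{-d/j}$, all these distances exceed $t$ with probability at least $1-e^{-d}$. Then every restriction has smallest singular value at least $t/\sqrt d$. The claim follows from $\norm{M(\hat x-x)}_2\le2\eta$.
\end{proof}

\section{Conclusions}

For highly redundant Gaussian frames, maximally cosparse signals are robustly determined by an arbitrarily small fraction of $d$ Gaussian measurements. Under a standard lattice assumption, efficient decoders need almost all $d$ of them, and the saving guaranteed in \cite{KRZ} is optimal up to a factor $d^{o(1)}$ whenever it is at least one. Under (H2) the optimal saving of reliable decoders has the order $(\ell/p)^2d\ln(ep/\ell)$, also for constant redundancy.

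The lower bounds concern guarantees that hold for each cosparse signal, with inverse polynomial noise and with the frame given as part of the input. They do not cover exact data, or signals with a uniformly random cosupport. Whether constant redundancy can be treated under (H1) alone remains open.

\end{document}
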